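\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{How many different lambdas does an ARMA model need to predict a FOU$(p)$ process?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A FOU$(p)$ process with $H\neq 1/2$ is sampled at a fixed step. We predict it with an ARMA$(k,k)$ model whose autoregressive polynomial, or whose moving average polynomial, has at most $q$ different roots. Such a model is made of $k$ iterations of the discrete Ornstein--Uhlenbeck operator with only $q$ different $\lambda$'s. Let $E_{k,q}$ be the least relative excess of one-step mean squared error, and let $\gamma=\max\{1,4p-1-4H\}$. We find the leading term of $\log E_{k,q}$ as $k\to\infty$, for every growth of $q$. For fixed $q$, $E_{k,q}$ has exact order $(k^{-2q}\log^{2q-1}k)^{\gamma}$. The best exponent for $k+q$ parameters, $\log(1/E_{k,q})\sim\pi\sqrt{2\gamma(k+q)}$, is reached if and only if $q/\sqrt k\to\infty$. The transition at $q\asymp\sqrt k$ is given by a variational formula with Jacobi theta functions. These results also hold, with $\gamma=1$, for ARFIMA processes with $0<|d|<1/2$ and for fractional Gaussian noise with $H\neq1/2$. For short memory FOU$(p)$ processes we also bound the loss of an explicit estimator.
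\end{abstract}

AMS: 62M10, 62M20, 41A20

\section{Introduction}

The FOU$(p)$ processes of Kalemkerian and Le\'on \cite{KL} are obtained by applying $p$ Ornstein--Uhlenbeck operators $T_\lambda$ to a fractional Brownian motion. With an ordinary Brownian motion, the same iteration produces processes whose samples are ARMA \cite{ACC}. Each $\lambda$ gives an autoregressive root, and the number of times it is used is the multiplicity of that root. In \cite{K22}, Kalemkerian gives an explicit estimator for the case in which all the $\lambda$'s are equal. That work and \cite{K20} report two empirical findings. First, FOU$(p)$ models predict better than ARMA models. Second, little is lost by repeating one $\lambda$ instead of using different ones.

Taken together, these findings raise a precise question. Suppose that the data are fractional, and that we predict them with $k$ iterations of the operator, free linear coefficients and only $q$ different $\lambda$'s. How far are we from the optimal predictor, and how large must $q$ be for the repetitions to cost nothing?

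The two extreme cases are classical. For an ARFIMA process with $0<d<1/2$, the AR$(k)$ predictor has a relative excess error equivalent to $d^2/k$ \cite{Inoue}. When all the roots are free, the problem is one of rational approximation of a power singularity. Newman \cite{Newman} discovered that the error is then exponentially small in $\sqrt k$. The exponent for $x^\alpha$ was found by Ganelius \cite{Gan} and Vjacheslavov \cite{Vj}, integral norms were treated by Andersson \cite{And}, and the constant in the uniform norm is due to Stahl \cite{Stahl}. ARMA forecasts of long memory series are studied in \cite{BCP}, and Song \cite{Song} obtains errors $e^{-\Theta(\sqrt k)}$ for models of algebraic memory with $k$ modes. Between these extremes, models that repeat one or a few poles are a standard tool of system identification \cite{Wah,HVW}, and there are exact asymptotics for approximation of the sign function with two prescribed multiple poles \cite{PY}. We do not know of an earlier sharp result for a fractional singularity in which the number of different poles is limited while their positions and multiplicities are free.

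In this work we solve that problem for all $q$, at the level of the exponent. As $k\to\infty$, the least loss $E_{k,q}$ satisfies
\[
\log\frac1{E_{k,q}}\sim
\begin{cases}
2\gamma q\log(k/q^2) & \text{if } q/\sqrt k\to0,\\[2pt]
\Psi(c\sqrt\gamma)\,\sqrt{\gamma k} & \text{if } q/\sqrt k\to c\in(0,\infty),\\[2pt]
\pi\sqrt{2\gamma(k+q)} & \text{if } q/\sqrt k\to\infty .
\end{cases}
\]
Here the process and the sampling step are fixed, $H\ne1/2$, $\gamma=\max\{1,4p-1-4H\}$, and $\Psi<\pi\sqrt2$ is a function that does not depend on the process. At the endpoint $q=k$ this is the exponent expected from the classical theory, and we claim no novelty there.

The proof translates the problem into one about point masses on a line. The translation adapts known tools: duality with Blaschke products, as in \cite{And}, and rational interpolation of Markov functions, as presented in \cite{BBL}. In the critical regime one must then show that equal multiplicities at equally spaced points are locally optimal. We do this with a conformal map and Dubinin's dissymmetrization \cite{Dub}.

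Section \ref{prelim} defines the processes, the models and the loss. Section \ref{main} contains the main results. Section \ref{estim} treats the estimation of the coefficients, and Section \ref{comp} compares the orders required by the different models. Section \ref{concl} has the conclusions, and Section \ref{proofs} the proofs.

\section{Preliminaries}\label{prelim}

We write $\av{h}=\frac1{2\pi}\int_{-\pi}^{\pi}h(\omega)\,d\omega$ and $\|h\|_2^2=\av{|h|^2}$. The spectral density $f$ of a stationary sequence is normalized so that the autocovariances are $\av{e^{ij\omega}f}$. The notation $a\asymp b$ means that $a/b$ stays between two positive constants.

\begin{definition}[\cite{KL}]
Let $B_H$ be a fractional Brownian motion with $0<H<1$, and let $T_\lambda(y)(t)=\int_{-\infty}^te^{-\lambda(t-s)}dy(s)$. Given $\sigma>0$ and positive numbers $\lambda_1^0,\dots,\lambda_p^0$, equal or not, the FOU$(p)$ process is $X=T_{\lambda_1^0}\circ\cdots\circ T_{\lambda_p^0}(\sigma B_H)$.
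\end{definition}

This process is centered, stationary and Gaussian. Its spectral density \cite{KL,K20} and that of the sample $\{X_{j\Delta}\}_{j\in\mathbb Z}$ are
\begin{equation}\label{fou}
f^{(X)}(x)=\frac{\sigma^2\Gamma(2H+1)\sin(\pi H)\,|x|^{2p-1-2H}}{2\pi\prod_{i=1}^p\big((\lambda_i^0)^2+x^2\big)},\qquad
f(\omega)=\frac{2\pi}\Delta\sum_{j\in\mathbb Z}f^{(X)}\Big(\frac{\omega+2\pi j}\Delta\Big).
\end{equation}
We will use only the following property of $f$.

\begin{definition}\label{frac}
A spectral density $f$ is \emph{fractional} if it is even, positive and real analytic outside $2\pi\mathbb Z$, and near the origin
\[
f(\omega)=|\omega|^\alpha f_1(\omega)+f_2(\omega),
\]
where $f_1,f_2$ are even and real analytic, $f_1(0)\ne0$, and one of the following holds.
\begin{itemize}
\item Type I: $\alpha>0$ is not an even integer and $f_2(0)>0$. The \emph{index} of $f$ is $\gamma=2\alpha+1$.
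\item Type II: either $-1<\alpha<0$, or $0<\alpha<1$ and $f_2(0)=0$. The \emph{index} of $f$ is $\gamma=1$.
\end{itemize}
\end{definition}

\begin{proposition}\label{examples}
If $H\ne1/2$ and $\Delta>0$, the density $f$ in \eqref{fou} is fractional with index $\gamma=\max\{1,4p-1-4H\}$. It has type I unless $p=1$ and $H>1/2$. Fractional Gaussian noise with $H\neq1/2$, and causal invertible ARFIMA processes with $0<|d|<1/2$, have type II.
\end{proposition}

\begin{definition}\label{models}
Let $\A_{k,q}$ be the set of functions $|\theta(e^{i\omega})/\phi(e^{i\omega})|^2$, where $\theta$ and $\phi$ are real polynomials, $\theta$ has degree at most $k$ and no zeros in $|z|\le1$, and
\[
\phi(z)=\prod_{i=1}^q(1-x_iz)^{p_i},\qquad x_i\in\mathbb C,\quad |x_i|<1,\quad p_i\in\{0,1,2,\dots\},\quad p_1+\dots+p_q=k .
\]
We call the $x_i$ the roots of the model. The value $x_i=0$ is allowed and counts as one of them.
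\end{definition}

Inserting common factors shows that $\A_{k,q}$ increases with $k$ and with $q$. For given multiplicities, a model has at most $k+q$ real parameters besides its scale.

\begin{remark}
The discrete version of $T_\lambda$ sends $y$ to $\sum_{s\le t}x^{t-s}(y_s-y_{s-1})$, where $x=e^{-\lambda\Delta}$. Its transfer function is $(1-z)/(1-xz)$. By partial fractions, the filters $\theta/\phi$ with $\deg\theta\le k$ are the linear combinations of the identity and the iterates $T_{\lambda_i}^j$, $j\le p_i$. A model density $g$ belongs to $\A_{k,q}$ when such a combination takes white noise to the series. We have $1/g\in\A_{k,q}$ when it takes the series to white noise.
\end{remark}

If the true density is $f$, the optimal one-step mean squared error is $v(f)=\exp\av{\log f}$. The predictor computed from a model density $g$ has mean squared error $v(g)\av{f/g}$.

\begin{definition}
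The \emph{loss} of the model $g$ is $D(f,g)=\log\big(v(g)\av{f/g}/v(f)\big)$. The least losses with $q$ different autoregressive roots, and with $q$ different moving average roots, are
\[
E^{\rm AR}_{k,q}=\inf_{g\in\A_{k,q}}D(f,g),\qquad E^{\rm MA}_{k,q}=\inf_{1/g\in\A_{k,q}}D(f,g).
\]
A statement about $E_{k,q}$ is a statement about each of them.
\end{definition}

A small loss is equivalent to the relative excess of mean squared error. For Gaussian processes, $D(f,g)$ is twice the Kullback--Leibler rate from $f$ to the best multiple of $g$.

\section{The loss with $q$ different $\lambda$'s}\label{main}

\subsection{The same $\lambda$, or a few of them}

\begin{theorem}\label{few}
Let $f$ be fractional with index $\gamma$. There are constants $\xi_0$ and $C$, depending only on $f$, such that whenever $q\geq1$ and $\xi=\log(k/q^2)\ge\xi_0$,
\[
\Big|\log\frac1{E_{k,q}}-\gamma\big(2q\xi-(2q-1)\log\xi\big)\Big|\le Cq .
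\]
In particular, for fixed $q$ and $k\to\infty$,
\[
E_{k,q}\asymp\Big(\frac{(\log k)^{2q-1}}{k^{2q}}\Big)^{\gamma}.
\]
\end{theorem}

The upper bound for $E_{k,q}$ is attained with equal multiplicities and the roots
\begin{equation}\label{roots}
x_i=\tanh\frac{(2i-1)h}4,\quad i=1,\dots,q,\qquad h=2(\xi-\log\xi-K),
\end{equation}
where $K$ is a large constant that depends on $f$.

\begin{remark}\label{fixedroots}
For $q=1$, \eqref{roots} means that $\lambda\Delta\asymp(\log k)/k$. It is essential that $\lambda$ changes with $k$. If the roots stay in a fixed compact subset of the unit disk, as in the AR$(k)$ and MA$(k)$ models, the loss is at least $ck^{-\gamma}$. Thus one well chosen $\lambda$ doubles this exponent.
\end{remark}

\subsection{Any number of $\lambda$'s}

Let $G(u)=\log\coth(|u|/2)$, whose integral over $\mathbb R$ is $\pi^2/2$. For $h,\rho>0$ put
\begin{equation}\label{theta}
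\Theta(h)=\sum_{j\in\mathbb Z}G\big((j+\tfrac12)h\big)=\log\frac{\sum_{j\in\mathbb Z}e^{-hj^2/2}}{\sum_{j\in\mathbb Z}(-1)^je^{-hj^2/2}},\qquad M(\rho)=\frac{\rho}{\Theta(1/\rho)} .
\end{equation}
The second expression for $\Theta$ follows from Jacobi's triple product. For $s,c>0$ define
\[
J(s)=\inf\Big\{\int_0^1v\,M(\rho(v))\,dv:\ \int_0^1\rho(v)\,dv\le s\Big\},\qquad
\Psi(c)=\sup\{x>0:\ x^2J(c/x)\le2\},
\]
where the infimum is over positive step functions $\rho$. In the proof, $\rho$ is the number of different roots per unit of $\log(1/\lambda)$.

\begin{proposition}\label{psi}
For every $c>0$ we have $0<\Psi(c)<\pi\sqrt2$, and $\Psi(c)\to\pi\sqrt2$ as $c\to\infty$.
\end{proposition}

\begin{theorem}\label{all}
Let $f$ be fractional with index $\gamma$. Let $k\to\infty$ and $1\le q=q(k)\le k$.
\begin{enumerate}
\item If $q/\sqrt k\to0$, then $\log(1/E_{k,q})\sim2\gamma q\log(k/q^2)$.
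\item If $q/\sqrt k\to c\in(0,\infty)$, then $\log(1/E_{k,q})\sim\Psi(c\sqrt\gamma)\sqrt{\gamma k}$.
\item If $q/\sqrt k\to\infty$, then $\log(1/E_{k,q})\sim\pi\sqrt{2\gamma(k+q)}$.
\end{enumerate}
In each case the exponent is attained with all the roots in $(0,1)$, that is, with real positive $\lambda$'s.
\end{theorem}

\begin{corollary}\label{threshold}
Under the hypotheses of Theorem \ref{all},
\[
\limsup_{k\to\infty}\frac{\log(1/E_{k,q})}{\sqrt{k+q}}\le\pi\sqrt{2\gamma},
\]
and the quotient converges to $\pi\sqrt{2\gamma}$ if and only if $q/\sqrt k\to\infty$.
\end{corollary}

Above the threshold the exponent depends only on the number $k+q$ of parameters. A new $\lambda$ is then worth as much as a new linear coefficient.

\section{Parameter estimation}\label{estim}

When the repeated roots are moving average roots, the prediction error filter $\theta/\phi$ is linear in $\theta$, and $\theta$ has an explicit estimator. Given observations $X_1,\dots,X_n$, let $I_n(\omega)=n^{-1}|\sum_{t=1}^nX_te^{it\omega}|^2$. Let $\phi$ have the roots \eqref{roots}, each with multiplicity $k/q$, where $k$ is a multiple of $2q$ and $\log(k/q^2)\geq\xi_0$. Define
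\[
\widehat\theta=\arg\min\big\{\av{|\theta/\phi|^2I_n}:\ \theta\text{ real},\ \deg\theta\le k,\ \theta(0)=1\big\}.
\]
This is the solution of a $k\times k$ linear system. On an independent copy of the series, the resulting predictor has loss $\widehat E_n=\log\big(\langle|\widehat\theta/\phi|^2f\rangle/v(f)\big)$.

\begin{theorem}\label{est}
Let the series be centered, stationary and Gaussian, with a fractional density of type I and index $\gamma$. This includes every sampled FOU$(p)$ with $p\ge2$ and $H\ne1/2$.
\begin{enumerate}
\item If $q$ is fixed and $k\asymp\big(n(\log n)^{(2q-1)\gamma}\big)^{1/(2q\gamma+1)}$, then
\[
\widehat E_n=O_P\Big(n^{-\frac{2q\gamma}{2q\gamma+1}}(\log n)^{\frac{(2q-1)\gamma}{2q\gamma+1}}\Big).
\]
\item There is a choice $q\asymp\log n$, $k\asymp\log^2n$ for which $\widehat E_n=O_P(n^{-1}\log^2n)$.
\end{enumerate}
\end{theorem}

These are upper bounds only, and the choice of $k$, $q$ and $K$ depends on $f$.

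\section{A comparison}\label{comp}

Table \ref{tab} inverts the results of Section \ref{main}.

\begin{table}[ht]
\caption{Order $k$ needed to reach a loss $\eps\to0$ for a fixed fractional density of index $\gamma$. Here $L=\log(1/\eps)$.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
Model & Order $k$\\
\hline
AR$(k)$ or MA$(k)$ & $\ge c\,\eps^{-1/\gamma}$\\
The same $\lambda$ & $\asymp\eps^{-1/(2\gamma)}L^{1/2}$\\
$q$ fixed & $\asymp\eps^{-1/(2q\gamma)}L^{1-1/(2q)}$\\
$q\sim c\sqrt k$ & $\sim L^2/\big(\gamma\Psi(c\sqrt\gamma)^2\big)$\\
$q/\sqrt k\to\infty$ and $q/k\to0$ & $\sim L^2/(2\pi^2\gamma)$\\
$q=k$ & $\sim L^2/(4\pi^2\gamma)$\\
\hline
\end{tabular}
\end{table}

The last two rows use asymptotically the same number of parameters. In the first of them almost all the parameters are coefficients of $\theta$. In the second, half of them are roots.

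The FOU$(2)$ processes simulated in \cite{K22} with $H=0.3$ and $H=0.7$ have $\gamma=5.8$ and $\gamma=4.2$. With the same $\lambda$, the required order grows roughly like $\eps^{-0.09}$ and $\eps^{-0.12}$. For a process of type II it grows like $\eps^{-1/2}$, up to the logarithmic factor. A single $\lambda$ is therefore asymptotically much less costly for these FOU$(2)$ processes than under long memory.

\section{Conclusions}\label{concl}

For a FOU$(p)$ process with $H\ne1/2$ and a fixed sampling step, we have found the exponent of the advantage of its own predictor over the ARMA models of order $k$ with $q$ different $\lambda$'s. A bounded number of $\lambda$'s gives a polynomial loss. Repetitions cost nothing in the exponent, for a given number of parameters, exactly when $q/\sqrt k\to\infty$.

The competing models here are driven by white noise. We do not compare two FOU models driven by the same fractional Brownian motion. The results are not uniform as $\Delta\to0$ or $H\to1/2$, and we do not identify the multiplicative constant of $E_{k,q}$.

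\section{Proofs}\label{proofs}

Positive constants $C,c$ may change from line to line. They depend only on $f$, and on $\eta$ when it appears. Let $F=f$ in the AR problem and $F=1/f$ in the MA problem. With $\Phi(s)=s-1-\log s$ we have $D(f,g)=\min_{a>0}\av{\Phi(f/(ag))}$. Hence
\begin{equation}\label{E}
E_{k,q}=\inf_{R\in\A_{k,q}}\av{\Phi\big((F/R)^{\pm1}\big)},
\end{equation}
with the upper sign in the AR problem and the lower sign in the MA problem. Put $\beta=0$ for type I and $\beta=\pm\alpha$ for type II. Then $F\asymp|\omega|^\beta$ and $|\beta|<1$, and $\beta=0$ whenever $\gamma>1$.

Let $y(z)=(2-z-1/z)/4$, so that $y(e^{i\omega})=\sin^2(\omega/2)$. We regard even functions of $\omega$ as functions of $y\in[0,1]$. For $x=\tanh(u/2)$ and $x'=\tanh(u'/2)$ with $u,u'>0$,
\begin{equation}\label{change}
y(x)=-\frac1{e^{2u}-1},\qquad\Big|\frac{x-x'}{1-xx'}\Big|=e^{-G(u-u')}.
\end{equation}
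The function $G$ is even, and decreasing and strictly convex on $(0,\infty)$. It satisfies $G(u)\ge2e^{-|u|}$ for all $u$, and $G(u)\le3e^{-|u|}$ for $|u|\ge1$. A \emph{potential} is a function $U(u)=\sum_ip_iG(u-u_i)$ with real \emph{nodes} $u_i$ and masses $p_i>0$. Its \emph{mass} is $\sum_ip_i$.

We need four lemmas. The second turns a good model into a large potential, and the third does the converse.

\begin{lemma}\label{cont}
There is $r\in(0,1)$ with the following properties. Let $\mathcal E$ be the closed region bounded by the ellipse $y(\{|z|=r\})$, and let $t_0=-y(r)$. Then $F$ extends analytically to $\mathcal E\setminus[-t_0,0]$, continuously up to both sides of $[-t_0,0)$, with $|F(y)|\asymp|y|^{\beta/2}$. For real $y>0$ in $\mathcal E$ we have $|F'/F|\le C/y$. For $0<t\le t_0$, $\im F(-t+i0)$ has constant sign and
\[
|\im F(-t+i0)|\asymp t^{\beta/2+(\gamma-1)/4}.
\]
\end{lemma}

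\begin{lemma}\label{lower}
Let $0<\eta\le1$ and $L\ge1$. Suppose that $R\in\A_{k,q}$ has roots $x_i$ and $\av{\Phi((F/R)^{\pm1})}\le e^{-L}$. Then there is a potential $U$ with nodes $\re(2\artanh x_i)$ and mass at most $k+q$ such that
\begin{equation}\label{star}
(1+\eta)U(u)\ge\frac{L-\gamma u}2-C(1+Le^{-u})\qquad\text{for all }u\ge0 .
\end{equation}
\end{lemma}

\begin{lemma}\label{upper}
For $0<\eta<1/2$ there is $A=A(f,\eta)$ with the following property. Let $\Lambda\ge A$. Let $U$ be a potential of mass $S$, with $q_0$ nodes $u_i>0$ whose masses $p_i$ are even integers, such that
\begin{equation}\label{hyp}
U(u)\ge(\gamma/2+\eta)(\Lambda-u)\quad\text{for }u\ge0,\qquad p_1e^{-u_1}\ge A\Lambda .
\end{equation}
Then for each integer $0\le m\le(S-p_1)/2$ there is $R\in\A_{S-m,\,q_0+m}$, with roots in $(0,1)$, such that $\av{\Phi((F/R)^{\pm1})}\le Ae^{-\gamma\Lambda}$. If $m=0$, its roots are $\tanh(u_i/2)$ with multiplicities $p_i$.
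\end{lemma}

\begin{lemma}\label{polar}
Let $P>0$, let $u_1,\dots,u_m$ be real numbers, and let $p_1,\dots,p_m>0$ have sum $S$. Then
\[
\min_{u\in\mathbb R}\ \sum_{i=1}^m\sum_{l\in\mathbb Z}p_iG(u-u_i-lP)\le\frac Sm\,\Theta\Big(\frac Pm\Big)=\frac{S}{P\,M(m/P)} .
\]
\end{lemma}

For equal masses, Lemma \ref{polar} is a case of the polarization theorem of Hardin, Kendall and Saff \cite{HKS}. We need arbitrary masses. The proof below reduces the lemma to Dubinin's argument for radial slits \cite{Dub}, which we reproduce in the form required here.

\begin{proof}[Proof of Proposition \ref{examples}]
In \eqref{fou}, the term $j=0$ is $|\omega|^\alpha f_1(\omega)$ with $\alpha=2p-1-2H$. This is an even integer only for $H=1/2$. The other terms are positive, analytic and $O(|j|^{-1-2H})$ in a fixed complex neighbourhood of $[-\pi,\pi]$. Their sum $f_2$ is therefore analytic and even, with $f_2(0)>0$. Finally, $\alpha<0$ exactly when $p=1$ and $H>1/2$.

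For fractional Gaussian noise, $f$ is a multiple of $(1-\cos\omega)\sum_j|\omega+2\pi j|^{-1-2H}$, so $\alpha=1-2H$ and $f_2(0)=0$. For ARFIMA, $\alpha=-2d$ and $f_2=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cont}]
A function that is analytic and even about $\omega=0$, or about $\omega=\pi$, is locally an analytic function of $y$. Hence $f$ is analytic and has no zeros near $(0,1]$. Near $y=0$ it equals $y^{\alpha/2}\tilde f_1(y)+\tilde f_2(y)$, with $\tilde f_1,\tilde f_2$ real analytic, $\tilde f_1(0)\ne0$ and $\tilde f_2(0)=f_2(0)$. In a small slit disk the second term dominates for type I and the first for type II. This gives the bounds for $|F|$ and $F'/F$ when $r$ is close to $1$. The last statement follows from $\im f(-t+i0)=t^{\alpha/2}\sin(\pi\alpha/2)\tilde f_1(-t)$ and $\im(1/f)=-\im f/|f|^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lower}]
Let $\psi$ be bounded and analytic in the unit disk, and real on $(-1,1)$. We move the unit circle to the circle $|z|=r$ and the two sides of $[r,1]$. This gives
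\begin{equation}\label{contour}
\av{F\psi}=\pm\frac1\pi\int_r^1|\im F(y(x)+i0)|\,\psi(x)\frac{dx}x+O\Big(\max_{|z|=r}|\psi|\Big).
\end{equation}
The singularity at $z=1$ is integrable because $\beta>-1$. For general $\psi$, the formula follows by dominated convergence from the one for $\psi(sz)$, $s\uparrow1$.

We build $\psi$ from three factors. Put $\eps=e^{-L}$ and $\varrho=R/F$. For all $\varrho>0$,
\[
\min\{|1-\varrho|,2\}^2+\log^+(\varrho/2)\le C\min\{\Phi(\varrho),\Phi(1/\varrho)\}.
\]
Let $\mathcal O$ be the outer function with $\mathcal O(0)>0$ and boundary modulus $\min\{1,2/\varrho\}$. This modulus is even, so $\mathcal O$ is positive on $(-1,1)$. The last inequality and the Poisson formula give
\begin{equation}\label{outer}
\|(1-\varrho)\mathcal O\|_2^2\le C\eps,\qquad\mathcal O(x)\ge\exp\big(-C\eps/(1-x)\big)\quad(0<x<1).
\end{equation}

Let $B(z)=\prod_i\big((z-x_i)/(1-\bar x_iz)\big)^{p_i'}$, where $p_i'=p_i+1$ if $x_i$ is real and $p_i$ is odd, and $p_i'=p_i$ otherwise. The non-real roots come in conjugate pairs, so $B\ge0$ on $(-1,1)$. The degree of $B$ is at most $k+q$. Since
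\[
R=\frac{\theta(z)\,z^k\theta(1/z)}{\phi(z)\prod_i(z-x_i)^{p_i}}\qquad\text{on }|z|=1,
\]
the product $RB$ is analytic in the closed disk. Let $U$ have masses $p_i'$ at $\re(2\artanh x_i)$. As $|\tanh(a+ib)|\ge|\tanh a|$ for real $a,b$, we have $B(\tanh(v/2))\ge e^{-U(v)}$.

Fix $u$ with $2\artanh r\le u\le L$. Put $\tau=e^{-u}$ and $\chi(z)=\tau^2(1-z)/(1-z+\tau)^3$. In the closed disk $|\chi|\le\min\{|1-z|/\tau,\ \tau^2/|1-z|^2\}$, so $\|F\chi\|_2\le C\tau^{\beta+1/2}$.

Now take $\psi=z^N\mathcal OB\chi$ with $N=\lceil L/(2\log(1/r))\rceil$. Then $\av{R\psi}=0$, and by \eqref{outer}
\[
|\av{F\psi}|=|\av{(1-\varrho)F\psi}|\le C\sqrt\eps\,\tau^{\beta+1/2}.
\]
The remainder in \eqref{contour} is at most $Cr^N\tau^2$, so it obeys the same bound. The integrand in \eqref{contour} is nonnegative, and we keep only the points $x=\tanh(v/2)$ with $u\le v\le u+1$. At these points $1-x\asymp\tau\ge\eps$, $\chi\ge c$, $\mathcal O\ge c$, $x^N\ge e^{-CL\tau}$ and $|\im F|\ge c\tau^{\beta+(\gamma-1)/2}$. Since $dx\asymp\tau\,dv$, we obtain
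\begin{equation}\label{avg}
\int_u^{u+1}e^{-U(v)}dv\le C\exp\Big(-\frac{L-\gamma u}2+CLe^{-u}\Big).
\end{equation}

There is $\kappa=\kappa(\eta)\in(0,1)$ such that $\kappa^{-1}\int_s^{s+\kappa}G\le(1+\eta)G(s)$ for all $s$. Indeed, for $|s|\ge\kappa\log(1/\kappa)$ and small $\kappa$ this follows from $|G'/G|\le C(1+1/|s|)$. For the other $s$, the left side is at most $\log(1/\kappa)+C$, while $G(s)\ge(1-o(1))\log(1/\kappa)$. By Jensen's inequality,
\[
(1+\eta)U(u)\ge\frac1\kappa\int_u^{u+\kappa}U\ge-\log\Big(\frac1\kappa\int_u^{u+\kappa}e^{-U}\Big).
\]
With \eqref{avg}, this proves \eqref{star} for $2\artanh r\le u\le L$. For the remaining $u\ge0$, the right side of \eqref{star} is negative when $C$ is large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{upper}]
Put $\iota=0$ if $\beta\le1/2$ and $\iota=1$ otherwise. In the second case we may decrease $\eta$ so that $\eta<\beta-1/2$. Let $\tilde F=y^{-\iota}F$ and $\tilde\beta=\beta-2\iota$. Then $\tilde\beta\le1/2$ and
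\begin{equation}\label{range}
-3/2<\tilde\beta-\eta<1/2 .
\end{equation}
Put $\delta=e^{-\Lambda}$ and $\eps=M_0\delta^\gamma$. The constant $M_0\ge1$ is chosen below, and then $A$ is taken so large that $\eps$ is small. Cauchy's formula in the slit region of Lemma \ref{cont} gives
\[
\tilde F(y+\eps^2)=\pm\int\frac{d\mu(\zeta)}{y-\zeta}+\int\frac{d\nu(\zeta)}{y-\zeta},\qquad0\le y\le1 .
\]
Here $\mu$ is a positive measure on the points $\zeta=-t-\eps^2$, $0<t<t_0$, with density $\asymp t^{\tilde\beta/2+(\gamma-1)/4}$. The complex measure $\nu$ has bounded variation and is symmetric under conjugation. It lies on the translated ellipse, hence in $y(\{|z|\le r'\})$ for a fixed $r'<1$. We approximate the two integrals separately.

Let $B$ be the Blaschke product with zeros $x_i=\tanh(u_i/2)$ of multiplicities $p_i$. Write $B=B_0B_1^2$, where $B_1$ has degree $m$ and $B_0$ keeps the zero $x_1$ with multiplicity $p_1$. The functions $(B+1/B)/2$ and $(B_0+1/B_0)/2$ are invariant under $z\mapsto1/z$. They are therefore real rational functions of $y$:
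\[
\tfrac12(B+1/B)=\frac W{Q_0Q_1^2},\qquad\tfrac12(B_0+1/B_0)=\frac{W_0}{Q_0}.
\]
Here $Q_j$ is the monic polynomial whose zeros are the images under $y$ of the zeros of $B_j$. We have $\deg W=S$ and $\deg W_0=\deg Q_0$, and $Q_0$ is a square. Both fractions have modulus at most $1$ on $[0,1]$. On the negative axis $B$ is real, so there $W\ne0$ and $Q_0Q_1^2/|W|\le2|B|$.

\emph{The measure $\nu$.} For $|z|\le r'$ and $0<x<1$,
\[
1-\Big|\frac{z-x}{1-xz}\Big|^2=\frac{(1-x^2)(1-|z|^2)}{|1-xz|^2}\ge c(1-x).
\]
Since $1-x_1\ge e^{-u_1}$, \eqref{hyp} gives $|B_0|\le\delta^\gamma$ in $|z|\le r'$ when $A$ is large. The function
\[
R_\nu(y)=\int\Big(1-\frac{W_0(y)Q_0(\zeta)}{Q_0(y)W_0(\zeta)}\Big)\frac{d\nu(\zeta)}{y-\zeta}
\]
is real and rational, has denominator $Q_0$ and vanishes at infinity. On $[0,1]$ it differs from $\int d\nu/(y-\zeta)$ by at most $C\delta^\gamma$.

\emph{The measure $\mu$.} Let $Q_*$ be the monic orthogonal polynomial of degree $m$ for the positive measure $d\varpi=Q_0\,d\mu/|W|$. Its zeros are negative. Define
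\[
R_\mu(y)=\int\Big(1-\frac{W(y)\,Q_0(\zeta)Q_*(\zeta)}{Q_0(y)Q_*(y)\,W(\zeta)}\Big)\frac{d\mu(\zeta)}{y-\zeta},
\]
a rational function with denominator $Q_0Q_*$. If $\deg\Pi\le m$, then $(\Pi(y)-\Pi(\zeta))/(y-\zeta)$ is orthogonal to $Q_*$. Hence
\[
\int\frac{d\mu(\zeta)}{y-\zeta}-R_\mu(y)=\pm\frac{W(y)}{Q_0(y)}\int\frac{Q_*(\zeta)\Pi(\zeta)}{Q_*(y)\Pi(y)}\,\frac{d\varpi(\zeta)}{y-\zeta}
\]
for every such $\Pi\ne0$. The choice $\Pi=Q_*$ shows that $R_\mu$ vanishes at infinity. Comparing $\Pi=Q_*$ with $\Pi=Q_1$ and using the Cauchy--Schwarz inequality, we get for $0\le y\le1$
\begin{equation}\label{gauss}
\Big|\int\frac{d\mu(\zeta)}{y-\zeta}-R_\mu(y)\Big|\le\frac{|W(y)|}{Q_0(y)}\int\frac{Q_1(\zeta)^2}{Q_1(y)^2}\,\frac{d\varpi(\zeta)}{y-\zeta}\le2\int\frac{|B|\,d\mu(\zeta)}{y-\zeta}.
\end{equation}

Put $s=\sqrt{y+\eps^2}$ and $t=\tau^2$. By \eqref{change} and \eqref{hyp}, at $\zeta=-t-\eps^2$ we have $|B|\le C(\delta/\tau)^\kappa$ for each $\kappa\in[0,\gamma/2+\eta]$. Take $\kappa=\gamma/2+\eta'$ with $\eta'=\pm\eta$. Then \eqref{gauss} is at most
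\[
C\delta^{\gamma/2+\eta'}\int_0^\infty\frac{\tau^{\tilde\beta+1/2-\eta'}}{s^2+\tau^2}\,d\tau\le C\delta^{\gamma/2+\eta'}s^{\tilde\beta-1/2-\eta'},
\]
provided that $-3/2<\tilde\beta-\eta'<1/2$. For $s\ge\delta$ we use $\eta'=\eta$, which is allowed by \eqref{range}. The case $s<\delta$ occurs only if $\gamma>1$. Then $\tilde\beta=0$, and we may use $\eta'=-\eta$.

\emph{The model.} Let $R=(y+\eps^2)^\iota(\pm R_\mu+R_\nu)$ and $F_\eps(y)=F(y+\eps^2)$. Since $\tilde F(y+\eps^2)\asymp s^{\tilde\beta}\ge c\sqrt\eps$, the two approximations give
\begin{equation}\label{rel}
\Big|\frac R{F_\eps}-1\Big|\le C\delta^{\gamma/2}s^{-1/2}\min\Big\{\frac\delta s,\frac s\delta\Big\}^{\eta}+C\delta^{\gamma/2},
\end{equation}
where $C$ does not depend on $M_0$. The right side is at most $CM_0^{-1/2}+C\delta^{\gamma/2}$. We choose $M_0$, and then $A$, so that this is at most $1/2$. Thus $R>0$ on $[0,1]$. Its denominator $Q_0Q_*$ has degree $S-m$ and at most $q_0+m$ different zeros, all negative. Its numerator has degree at most $S-m$. By the Fej\'er--Riesz theorem and the identity $y(e^{i\omega})-y(x)=|1-xe^{i\omega}|^2/(4x)$, we have $R\in\A_{S-m,q_0+m}$, with roots in $(0,1)$.

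Since $s\asymp|\omega|+\eps$, \eqref{rel} gives $\|R/F_\eps-1\|_2^2\le C\delta^\gamma$. For $|\omega|\ge\eps$, Lemma \ref{cont} gives $|\log(F/F_\eps)|\le C\eps^2/\omega^2$, and so
\[
\Phi\big((F/R)^{\pm1}\big)\le C\eps^4/\omega^4+C|R/F_\eps-1|^2 .
\]
For $|\omega|<\eps$ we have $\Phi((F/R)^{\pm1})\le F/R+R/F\le C(\eps/|\omega|)^{|\beta|}$. Integrating, we obtain $\av{\Phi((F/R)^{\pm1})}\le C\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{polar}]
We may suppose that $u_1\le\dots\le u_m<u_1+P$. Let $\ell>0$ be the minimum in the statement. The function $\Theta$ decreases continuously from $\infty$ to $0$, so there is $h$ with $(S/m)\Theta(h)=\ell$. We must prove that $P\le mh$.

\emph{A conformal map.} In the strip $\Sigma=\{0<\im\zeta<\pi/2\}$, let $\Omega$ be analytic with
\[
\re\Omega(\zeta)=\sum_{i,l}p_i\log\Big|\coth\frac{\zeta-u_i-lP}2\Big|,\qquad\text{so that}\qquad\Omega'(\zeta)=-\sum_{i,l}\frac{p_i}{\sinh(\zeta-u_i-lP)} .
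\]
As $\im\sinh\zeta>0$ in $\Sigma$, we have $\im\Omega'>0$. The strip is convex, so $\Omega$ is injective. Its real part is positive in $\Sigma$, zero on the upper edge and at least $\ell$ on the real axis. On the real axis, $\im\Omega$ is constant between nodes, and each mass $p_i$ makes it jump by $\pi p_i$. We normalize $\Omega$ so that these constant values lie in
\[
Z=\{\pi(p_1+\dots+p_i):1\le i\le m\}+\pi S\,\mathbb Z .
\]
Moreover, $\Omega(\zeta+P)=\Omega(\zeta)+i\pi S$. In one period, the gaps of $Z$ have lengths $a_i=\pi p_i$, with mean $a=\pi S/m$.

\emph{The symmetric case.} Let $\Omega_*$ be the same map for masses $S/m$ at the points $h(\mathbb Z+\frac12)$, with $\Omega_*(0)=\ell$. By symmetry, $\im\Omega_*$ equals $0$ on $\re\zeta=0$ and $a/2$ on $\re\zeta=h/2$. So $\Omega_*$ maps the rectangle $(0,h/2)\times(0,\pi/2)$ conformally onto the half-strip $\{X>0,\ 0<Y<a/2\}$. The base goes to $\{X\ge\ell,\ Y=0\}$ and the top goes to $\{X=0\}$. The function
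\[
\psi_*(X,Y)=1-\frac2\pi\im\Omega_*^{-1}(X+iY)
\]
equals $1$ on the first of these sets and $0$ on the second. It is continuous on the closed half-strip and smooth except at $(\ell,0)$. By conformal invariance, its Dirichlet integral is $(2/\pi)^2\cdot\pi h/4=h/\pi$.

\emph{Dissymmetrization.} We construct a continuous function $d:\mathbb R\to[0,a/2]$ of period $\pi S=ma$. It is piecewise linear with slopes $\pm1$, vanishes on $Z$, and takes almost every value exactly $2m$ times per period.

On a gap with $a_i\le a$, let $d$ be the tent of height $a_i/2$. This tent misses the values in $(a_i/2,a/2)$. The missed intervals have total length $\sum_i(a-a_i)_+/2=\sum_i(a_i-a)_+/2$. Cut them into finitely many pieces, and assign to each gap with $a_i>a$ pieces of total length $(a_i-a)/2$. On such a gap, let $d$ follow a tent of height $a/2$, with one detour for each assigned piece. When $d$ first reaches the upper end of the piece, it goes down to the lower end and back. This takes a total length $a_i$, and each missed piece is now covered twice, as required.

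The function $\psi(X,Y)=\psi_*(X,d(Y))$ is continuous on $X\geq0$, and locally Lipschitz outside a discrete set. Its Dirichlet integral over one period is $2mh/\pi$. The composition $\psi\circ\Omega$ equals $1$ on the real axis, outside the nodes, and $0$ on the upper edge of $\Sigma$. By the Cauchy--Schwarz inequality on vertical segments, its Dirichlet integral over $(0,P)\times(0,\pi/2)$ is at least $2P/\pi$. On the other hand, $\Omega$ induces an injective conformal map from $\Sigma/P\mathbb Z$ into $\{X>0\}/i\pi S\mathbb Z$. The same integral is therefore at most $2mh/\pi$. Hence $P\le mh$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{few} and Remark \ref{fixedroots}]
\emph{Upper bound for the loss.} Take $h$ as in \eqref{roots}. We fix $K$ below, and then take $\xi_0$ so large that $\xi\le h\le2\xi$. Put the mass $\bar p=2\lfloor k/(2q)\rfloor\ge k/(2q)$ at each of the points $u_i=(i-\frac12)h$, $1\le i\le q$, and let
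\begin{equation}\label{Lam}
\Lambda=qh+\log(qh)\le2qh .
\end{equation}
Then $\bar pe^{-h/2}\ge\frac12e^Kq\xi\ge\frac14e^Kqh\ge\frac18e^K\Lambda$. For $0\le u\le qh$, the nearest node gives $U(u)\ge2\bar pe^{-h/2}\ge\frac14e^K\Lambda$. For $u\ge qh$, the last node gives
\[
U(u)\ge2\bar pe^{-h/2}e^{qh-u}\ge\tfrac12e^Ke^{\Lambda-u}\ge\tfrac12e^K(\Lambda-u).
\]
So \eqref{hyp} holds with $\eta=1/4$ if $K$ is large. Lemma \ref{upper} with $m=0$ gives $E_{k,q}\le Ae^{-\gamma\Lambda}$, and $\Lambda\ge2q\xi-(2q-1)\log\xi-2Kq$.

\emph{Lower bound for the loss.} Let $E_{k,q}<e^{-L}$, where we may suppose that $L$ is large. Apply Lemma \ref{lower} with $\eta=1$, and let $C_1\ge1$ be its constant. The concave function $(L-\gamma u)/4-C_1Le^{-u}$ is positive at $u=\log(8C_1)$ and at $u=L/\gamma-1$. Hence $2U(u)\ge(L-\gamma u)/4-C_1$ between these points. In the variable $s=L/\gamma-4C_1-u$ we obtain a potential $V$, with at most $q$ nodes $s_j$ and masses $p_j$ of sum at most $2k$, such that
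\[
V(s)\ge s/8\quad\text{for }0\le s\le\Lambda,\qquad\Lambda=L/\gamma-4C_1-\log(8C_1).
\]
Since $V(1)\ge1/8$, some node satisfies $s_j\le s_*:=1+\log(48k)$. If the roots lie in a fixed compact set, all the nodes are $L/\gamma+O(1)$. Then $L\le\gamma\log k+O(1)$, which proves Remark \ref{fixedroots}.

Let $w=\xi-\log\xi\ge\xi/2\ge1$. The points of $[s_*,\Lambda]$ within distance $w$ of a node have measure at most $(2q-1)w$, because one node is not to the right of $s_*$. The other points form finitely many intervals, with lengths $2b_i$ and midpoints $c_1<c_2<\cdots$. Consecutive intervals are at distance at least $2w\ge\xi$, and $s_*\ge\xi$. Therefore $c_i\ge i\xi$.

The numbers $d_{ij}=|c_i-s_j|-w-b_i$ are nonnegative. For fixed $j$, those that come from intervals on the same side of $s_j$ differ by at least $2$. Hence $\sum_ie^{-d_{ij}}\le3$. From
\[
i\xi/8\le V(c_i)\le3e^{-w-b_i}\sum_jp_je^{-d_{ij}}
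\]
we get $\sum_iie^{b_i}\le144\,ke^{-w}/\xi=144q^2$. Using $\log x\le x$ and $q^N/N!\le e^q$, we find
\[
\sum_ib_i=\sum_i\log\frac{ie^{b_i}}q+\sum_i\log\frac qi\le145q .
\]
Thus $\Lambda\le s_*+(2q-1)w+290q$. Since $s_*=\xi+2\log q+O(1)$, this gives $L/\gamma\le2q\xi-(2q-1)\log\xi+Cq$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{psi}]
By strict convexity, $hG((j+\frac12)h)<\int_{jh}^{(j+1)h}G$. Hence $h\Theta(h)<\pi^2/2$. Also, $h\Theta(h)$ tends to $\pi^2/2$ as $h\to0$ and to $0$ as $h\to\infty$. So $M$ is continuous, $M>2/\pi^2$, $M(0+)=\infty$ and $M(\infty)=2/\pi^2$.

If $\int\rho\le s$, then $\rho\le2s$ on a set of measure at least $1/2$, and $\inf_{(0,2s]}M>2/\pi^2$. Therefore $1/\pi^2<J(s)\le M(s)/2$. Thus $J$, which is nonincreasing, tends to $1/\pi^2$ at infinity. This gives $0<\Psi(c)\le\max\{1,\sqrt{2/J(c)}\}<\pi\sqrt2$ and $\Psi(c)\to\pi\sqrt2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{all}]
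Part 1 follows from Theorem \ref{few}.

\emph{Lower bound for the loss in part 3.} Fix $0<\eta\le1$ and let $E_{k,q}<e^{-L}$ with $L\geq1$. With $U$ and $C$ from Lemma \ref{lower}, put $\Lambda=L/\gamma-\log L-4C$ and $V(s)=(1+\eta)U(\log L+\Lambda-s)$. We may suppose that $\Lambda>0$. The potential $V$ has at most $q$ nodes and mass $S\le(1+\eta)(k+q)$, and
\begin{equation}\label{V}
V(s)\ge\gamma s/2\qquad\text{for }0\le s\le\Lambda .
\end{equation}
Integration gives $\pi^2S/2\ge\gamma\Lambda^2/4$, that is, $\gamma\Lambda\le\pi\sqrt{2\gamma S}$. In particular $L=\gamma\Lambda+O(\log k)$. Letting $k\to\infty$ and then $\eta\to0$ proves the bound.

\emph{Lower bound for the loss in part 2.} Let $P=k^{1/4}$ and $b=2\log k$, so that $SG(b)\to0$ and $b/P\to0$. Let $k$ be large. By averaging over $s_0\in[0,P)$, we can choose $s_0$ so that the nodes of $V$ within distance $b$ of $s_0+P\mathbb Z$ number at most $\eta q$ and have mass at most $\eta S$.

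Let $N=\lfloor\Lambda/P\rfloor-3$. If $N<1$ there is nothing to prove. For $1\le i\le N$ let
\[
I_i=[s_0+(i+1)P,\ s_0+(i+2)P]\subset[0,\Lambda].
\]
Let $q_i$ and $S_i$ be the number and the mass of the nodes within distance $b$ of $I_i$. Then $\sum q_i\le(1+\eta)q$ and $\sum S_i\le(1+\eta)S$. By \eqref{V}, the potential of these nodes alone is at least $\gamma(i+1)P/2-SG(b)\ge\gamma iP/2$ on $I_i$. In particular $q_i\ge1$. If we repeat them with period $P$, the bound holds on the whole line. Lemma \ref{polar} gives
\[
S_i\ge\tfrac12\gamma P^2\,i\,M(q_i/P).
\]
Put $\Lambda'=NP$, and let $\rho=q_i/P$ on $((i-1)/N,i/N]$. Then $\int_0^1\rho\le(1+\eta)q/\Lambda'$, and summing over $i$ gives
\[
(1+\eta)^2(k+q)\ge\frac{\gamma\Lambda'^2}2\int_0^1vM(\rho(v))\,dv\ge\frac{\gamma\Lambda'^2}2J\Big(\frac{(1+\eta)q}{\Lambda'}\Big).
\]
For large $k$ we have $q\le(1+\eta)c\sqrt k$ and $k+q\le(1+\eta)^2k$. So $x=(1+\eta)^{-2}\Lambda'\sqrt{\gamma/k}$ satisfies $x^2J(c\sqrt\gamma/x)\le2$, and hence $x\le\Psi(c\sqrt\gamma)$. Therefore
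\[
L\le(1+\eta)^2\,\Psi(c\sqrt\gamma)\sqrt{\gamma k}+O(k^{1/4}).
\]

\emph{A construction.} Fix $c'>0$ and $0<x<\Psi(c')$. We claim that there are $\eta,\vartheta>0$ such that, for all large $N$, some potential satisfies the hypotheses of Lemma \ref{upper} with
\begin{equation}\label{claim}
\Lambda=x\sqrt{N/\gamma},\qquad q_0\le(1-\vartheta)c'\sqrt{N/\gamma},\qquad S\le(1-\vartheta)N,\qquad p_1=O(\sqrt N).
\end{equation}
Choose $x'>x$ with $x'^2J(c'/x')\le2$. There is a step function $\rho$, equal to $\rho_i$ on $(v_{i-1},v_i]$, with $\int\rho\le c'/x'$ and $x^2\int vM(\rho)<2$. After refining the partition and taking $\eta$ small, we have
\begin{equation}\label{slack}
x^2(1+\eta)(1+2\eta/\gamma)\sum_i(v_i-v_{i-1})\,v_iM(\rho_i)<2 .
\end{equation}

By convexity and symmetry, the potential of unit masses on a lattice of spacing $1/\rho_i$ attains its minimum $\Theta(1/\rho_i)$ at the midpoints. So there is a constant $b\ge1$ such that, for every $i$ and every point, the lattice nodes within distance $b$ of the point contribute at least $\Theta(1/\rho_i)/(1+\eta)$.

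For each $i$, take the nodes of such a lattice that are larger than $1$ and within distance $b$ of $[\Lambda(1-v_i),\Lambda(1-v_{i-1})]$. Give each of them the least even mass that is at least
\[
(1+\eta)(\gamma/2+\eta)\Lambda v_i/\Theta(1/\rho_i).
\]
The first condition in \eqref{hyp} then holds for $u>b+1$. Add the node $u_1=1$ with an even mass $p_1=O(\Lambda)$, large enough to give the first condition on $[0,b+1]$ and also the second condition. The number of nodes is at most $\Lambda c'/x'+O(1)$. The mass is at most $N/2$ times the left side of \eqref{slack}, plus $O(\Lambda)$. This proves \eqref{claim}.

\emph{Upper bounds for the loss.} In part 2, take $N=k$, $c'=c\sqrt\gamma$ and $m=0$. For large $k$ we have $q_0\le q$ and $S\le k$. Lemma \ref{upper} gives $\log(1/E_{k,q})\ge x\sqrt{\gamma k}-O(1)$ for every $x<\Psi(c\sqrt\gamma)$.

In part 3, let $x<\pi\sqrt2$. By Proposition \ref{psi} there is $c'$ with $\Psi(c')>x$. Take $N=k+q$. Then $q_0=O(\sqrt k)$, so $q_0\le q$ for large $k$. Let $m=\min\{q-q_0,(S-p_1)/2\}$. Then $q_0+m\le q$, and
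\[
S-m=\max\{S-q+q_0,\ (S+p_1)/2\}\le k
\]
for large $k$, because $S\le(1-\vartheta)(k+q)$ and $q\le k$. Lemma \ref{upper} gives $\log(1/E_{k,q})\ge x\sqrt{\gamma(k+q)}-O(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{threshold}]
Pass to subsequences along which $q/\sqrt k$ converges in $[0,\infty]$. In the three cases of Theorem \ref{all}, the quotient tends to $0$, to $\Psi(c\sqrt\gamma)\sqrt\gamma$ and to $\pi\sqrt{2\gamma}$. By Proposition \ref{psi}, the second limit is smaller than the third.
\end{proof}

\begin{proof}[Proof of Theorem \ref{est}]
The argument follows the usual one for autoregressions of growing order \cite{Berk}. Let $\Lambda$ be given by \eqref{Lam}. In part 1 we have $e^{-\gamma\Lambda}\asymp k/n$. In part 2, fix $k/q^2$ at a large even integer, and take the least $q$ with $e^{-\gamma\Lambda}\le k/n$. Then $q\asymp\log n$, and again $e^{-\gamma\Lambda}\asymp k/n$.

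List the roots with multiplicity as $x_1,\dots,x_k$. The admissible filters $\theta/\phi$ are the functions $1+\sum_ja_je_j$ with real $a_j$, where
\[
e_j(z)=z\,\frac{\sqrt{1-x_j^2}}{1-x_jz}\prod_{i<j}\frac{z-x_i}{1-x_iz}.
\]
The $e_j$ are orthonormal. The function $\kappa=\sum_j|e_j|^2$ satisfies $\av\kappa=k$ and
\[
\max\kappa\le2\sum_j(1-x_j)^{-1}\le C(k/q)e^{(q-1/2)h}\le Ce^\Lambda .
\]
Since $\gamma>1$, we get $k\max\kappa/n\le C(k/n)^{1-1/\gamma}\to0$.

Let $\mathcal F_0$ be the optimal prediction error filter. It is bounded, because $|\mathcal F_0|^2=v(f)/f$ and $f\asymp1$. Every admissible filter $\mathcal F$ satisfies $\av{|\mathcal F|^2f}=v(f)+\av{|\mathcal F-\mathcal F_0|^2f}$. Let $\mathcal F_*$ be the admissible filter that minimizes this quantity. The proof of Theorem \ref{few}, in the MA problem, gives $\|\mathcal F_*-\mathcal F_0\|_2^2\le Ck/n$. The coordinates of $\widehat\theta/\phi-\mathcal F_*$ are $-\widehat\Gamma^{-1}\widehat b$, where
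\[
\widehat\Gamma_{ij}=\av{\re(e_i\bar e_j)I_n},\qquad\widehat b_i=\av{\re(\mathcal F_*\bar e_i)I_n}.
\]
It suffices to prove that $\|\widehat\Gamma^{-1}\|=O_P(1)$ and $\mathbb E|\widehat b|^2\le Ck/n$.

For real even $\psi$, the variable $\av{\psi I_n}$ is a Gaussian quadratic form. Its variance is at most $2\|f\|_\infty^2\|\psi\|_2^2/n$. The function $f_n=\mathbb EI_n$ is a Fej\'er mean of $f$, so $\min f\le f_n\le\max f$. Formula \eqref{contour} with $F=f$ and $\psi=z^j$ shows that the autocovariances satisfy $r_j=O(j^{-1-\alpha})$. Hence $\|f_n-f\|_2^2\le n^{-1}\sum_j|j|r_j^2\le C/n$.

The eigenvalues of $\mathbb E\widehat\Gamma$ are at least $\min f$, and $\sum_{i,j}\mathbb V(\widehat\Gamma_{ij})\le C\av{\kappa^2}/n\to0$. So $\|\widehat\Gamma^{-1}\|=O_P(1)$. Next, $\av{\mathcal F_*\bar e_if}=0$, and Bessel's inequality gives
\[
|\mathbb E\widehat b|^2\le\|\mathcal F_*(f_n-f)\|_2^2\le C\|f_n-f\|_2^2+C\|\mathcal F_*-\mathcal F_0\|_2^2\le Ck/n .
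\]
Finally,
\[
\sum_i\mathbb V(\widehat b_i)\le\frac Cn\av{|\mathcal F_*|^2\kappa}\le\frac Cn\big(k+\max\kappa\cdot\|\mathcal F_*-\mathcal F_0\|_2^2\big)\le Ck/n .\qedhere
\]
\end{proof}

\end{document}
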